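\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\W}{\mb W}
\newcommand{\M}{\mb M}
\newcommand{\I}{\mb I}
\newcommand{\U}{\mb U}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smax}{\sigma_{\max}}

\title{Linear Stability Extends the Training Horizon\\ by Exactly One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
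A wide linear recurrent neural network trained on sequences of length $T$ has global minima that fail immediately after position $T$. Gradient descent with learning rate $\eta$, however, is linearly stable only at minima whose largest Hessian eigenvalue is at most $2/\eta$. We ask how far beyond the training horizon this condition alone guarantees accurate prediction. For a fixed learning rate and large $T$, the answer is $3T/2$. On Kalman prediction tasks, for every $1<\alpha<3/2$, all stable minima have excess error at most $T^{-(3/2-\alpha)+o(1)}$ at position $\alpha T$, uniformly in the width. The exponent is optimal up to a factor of four. At position $3T/2$, there are minima with nonvanishing excess error that are almost as flat as the Kalman predictor. Depth shortens the guarantee: for $L$ layers with skip connections, the exact threshold is $\frac{L+2}{L+1}T$. The proofs turn the Hessian bound into a bound on a truncated product of polynomials and then use quantitative forms of Titchmarsh's convolution theorem.
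\end{abstract}
\textbf{Keywords:} recurrent models, length generalization, minima stability, implicit bias, sharpness, Titchmarsh convolution theorem

\section{Introduction}

Sequence models are trained at one length and often used at another. A recurrent model can process a sequence of any length, but its accuracy frequently deteriorates past the training horizon $T$ \citep{ruiz}. In a wide linear recurrent neural network (RNN), it is easy to see how this can happen. The loss depends only on the first $T$ terms of the impulse response, which are called the Markov parameters, and it leaves the later terms free. Any guarantee beyond position $T$ must therefore come from the optimizer.

\citet{kamber} examined the role of the learning rate in this setting. In their experiments, large learning rates lead gradient descent (GD) to flatter minima that perform worse on very long sequences. They also computed the sharpness, that is, the largest Hessian eigenvalue, at every global minimum.

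Our starting point is a feature of their formula. Let $\W_1$, $\W_2$, and $\W_3$ be the recurrent, input, and output matrices. The formula contains $\W_1^i\W_2$ and $\W_3\W_1^j$ separately for all $i,j<T$, and the products of these matrices are the Markov parameters up to lag $2T-2$. The Hessian thus carries information about predictions that the loss never evaluates. This suggests the following question.

\begin{quote}
\emph{How far beyond the training horizon must a global minimum predict accurately, merely because GD is stable there?}
\end{quote}

The two obvious candidates are $T$ and $2T$. We show that the answer is $3T/2$ for one layer and $\alpha_LT$ for $L$ layers, where
\[
\alpha_L:=\frac{L+2}{L+1}.
\]
We call $\alpha_LT$ the \emph{stability horizon}.

An example explains the constant. Suppose that a chain of hidden units delays the input by $n\ge T$ steps and then adds it to the prediction. Rescaling hides from the Hessian every unit that is at least $T$ steps from one end of the chain, which leaves about $2T-n$ exposed units. A new recurrent connection that skips slightly more than $n-T$ of them brings the delayed signal inside the training horizon. If $2T-n$ exceeds $n-T$ by a fraction of $T$, then order $T$ such connections have the same effect, and the sharpness is of order $T$. When the chain is spread over $L$ layers, the comparison is between $2T-n$ and $L(n-T)$, and these are equal at $n=\alpha_LT$. The main task is to prove that no other network can do better through cancellations.

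Section~\ref{sec:within} proves the guarantee, and Section~\ref{sec:beyond} shows that it cannot be extended. Section~\ref{sec:discussion} discusses its scope, and Section~\ref{sec:conclusion} concludes.

\subsection{Contributions}
\begin{itemize}
\item For a single layer, we prove that the Markov parameters of every stable minimum have energy at most $T^{-(3/2-\alpha)+o(1)}$ between lags $T$ and $\alpha T$ (Theorem~\ref{thm:one}). The bound is explicit, applies to the empirical loss, and does not involve the width, the weight norms, or the spectral radius.
\item For $L$ layers, we prove a polynomially small bound for every $\alpha<\alpha_L$ (Theorem~\ref{thm:deep}). The main tool is a version of Titchmarsh's theorem that holds at each frequency (Lemma~\ref{lem:local}).
\item We show that an error of size $\tau$ can be placed at the stability horizon while raising the sharpness by only $O(\sqrt\tau)$ (Theorem~\ref{thm:echo}). For a single layer, the exponent $3/2-\alpha$ can be improved by at most a factor of four (Proposition~\ref{prop:rate}).
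\item We conclude that, on Kalman prediction tasks, the worst-case excess error of stable minima at position $\alpha T$ vanishes if and only if $\alpha<\alpha_L$ (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Related Work}

\paragraph{Extrapolation in Linear RNNs.}
\citet{emami} found a bias toward short memory at infinite width. \citet{ck22} showed that zero training loss does not imply extrapolation, and they proved extrapolation from balanced initializations for memoryless teachers. \citet{ck23} treated teachers with memory, assuming symmetric recurrent matrices, a balanced teacher and initialization, and convergence of gradient flow to zero loss. \citet{marsden} obtained guarantees for a different architecture, spectral filtering. These results reach longer horizons than ours, but each concerns a particular training regime or parameterization. Ours holds at every stable minimum of a dense network. The closest work is \citet{kamber}, whose setting and Hessian formula we use. To our knowledge, length generalization has not previously been derived from linear stability alone.

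\paragraph{Minima Stability.}
The criterion $\lambda_{\max}\le 2/\eta$ is studied by \citet{wu} and \citet{ahn}, and training often ends close to this bound \citep{cohen}. For shallow ReLU networks, it has been converted into bounds on the learned function \citep{mms,qiao,liang}. For feedforward linear networks, \citet{mm} and \citet{fang} determine the least sharpness of a global minimum. \citet{dinh} showed that rescaling can change the sharpness without changing the function, and our constructions use this freedom. For RNNs, \citet{zucchet} showed that long memory makes the output sensitive to the parameters. Their calculations use an infinite horizon, where the loss sees all of the memory. We study memory that the loss does not see.

\paragraph{Titchmarsh's Theorem.}
If the convolution of two integrable functions on $[0,\infty)$ vanishes on $[0,1]$, then they vanish on intervals $[0,a]$ and $[0,b]$ with $a+b\ge1$ \citep{titchmarsh}. The case of two equal functions has a short proof by Laplace transforms \citep{mikusinski}, and our single-layer argument follows that idea. For deep networks, we combine Hirschman's form of the three-lines theorem \citep{grafakos} with the classical cutoffs obtained by repeatedly convolving boxes \citep{hormander}.

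\section{Notation, Problem Setup, and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a tuple of parameters, $\|\cdot\|_F$ for the Frobenius norm, $\smax(\cdot)$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. The transpose $\top$ does not conjugate, and $\ii$ is the imaginary unit. Standard basis vectors are $\mb e_i$, and $\mb L_K$ is the $K\times K$ lower shift matrix. Throughout, $T\ge2$.

\subsection{Problem Setup}

As in \citet{kamber}, the tokens $\mb y_k\in\R^m$ are generated by
\begin{equation}\label{eq:lds}
\mb x_{k+1}=\mb A\mb x_k+\mb w_k,\qquad \mb y_k=\mb C\mb x_k+\mb v_k,
\end{equation}
where $\mb x_0\sim\mathcal N(\bar{\mb x}_0,\mb P_0)$, $\mb w_k\sim\mathcal N(\mb 0,\mb Q)$, and $\mb v_k\sim\mathcal N(\mb 0,\mb R)$ are independent and $\mb R\succ\mb 0$. The predictor has $L$ layers of width $d$, starts from the zero state, and evolves by
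\begin{equation}\label{eq:rnn}
\mb h^{(\ell)}_{k+1}=\W_1^{(\ell)}\mb h_k^{(\ell)}+\mb B^{(\ell)}\mb V^{(\ell-1)}\mb h_k^{(\ell-1)}+\W_2^{(\ell)}\mb y_k,
\qquad
\hat{\mb y}_{k+1}=\sum_{\ell=1}^L\W_3^{(\ell)}\mb h^{(\ell)}_{k+1}.
\end{equation}
The middle term of the recursion is absent for $\ell=1$. Layer $\ell$ sends a message through $\mb V^{(\ell)}\in\R^{m\times d}$, and the next layer reads it one step later through $\mb B^{(\ell+1)}\in\R^{d\times m}$. All matrices in \eqref{eq:rnn} are trained, and $\bt$ denotes their collection. For $L=1$, this is exactly the model of \citet{kamber}. For $L>1$, it has input and output skip connections as in \citet{graves}, and it uses the staggered timing of \citet{turek}.

Stacking the layers gives matrices $(\W_1,\W_2,\W_3)$ of order $Ld$, with $\W_1$ block lower bidiagonal. Then $\hat{\mb y}_{k+1}=\sum_{i\le k}\M_i\mb y_{k-i}$, where $\M_i(\bt):=\W_3\W_1^i\W_2$. Put $\bP(\bt):=[\M_0\ \cdots\ \M_{T-1}]$.

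The loss $\mathcal L$ is the mean of $\frac1T\sum_{k<T}\|\mb y_{k+1}-\hat{\mb y}_{k+1}\|^2$. The mean is taken either over $N$ independent trajectories (the \emph{empirical loss}) or over the law of \eqref{eq:lds} (the \emph{population loss}). Let $\bS$ be the corresponding mean of $\frac1T\sum_{k<T}\mb z_k\mb z_k^\top$, where $\mb z_k:=(\mb y_k,\dots,\mb y_0,\mb 0,\dots,\mb 0)\in\R^{mT}$. When $\bS\succ\mb 0$,
\[
\mathcal L(\bt)=\text{const}+\tr\big((\bP(\bt)-\bP^*)\bS(\bP(\bt)-\bP^*)^\top\big)
\]
for a unique $\bP^*$. We assume $d\ge mT$. A shift register in the first layer then realizes $\bP^*$ \citep{ck22,kamber}, so the set of global minima is $\Omega=\{\bt:\bP(\bt)=\bP^*\}$.

A dot denotes the derivative in a parameter direction $\U$. For any network, define
\begin{equation}\label{eq:S}
S(\bt):=2\max_{\|\U\|=1}\tr\big(\dot\bP\bS\dot\bP^\top\big).
\end{equation}
By the chain rule, $S(\bt)=\lambda_{\max}(\nabla^2\mathcal L(\bt))$ on $\Omega$. For $L=1$, this is the sharpness formula of \citet{kamber}. A minimum $\bt\in\Omega$ is \emph{stable} at learning rate $\eta$ if $S(\bt)\le2/\eta$.

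\subsection{Preliminaries}

Lag $k$ is used at a fraction $D_k:=1-k/T$ of the training positions. Our upper bounds need only one property of the data: for some $\kappa>0$,
\begin{equation}\label{eq:excite}
\bS\succeq\kappa\operatorname{diag}(D_0,\dots,D_{T-1})\otimes\I_m .
\end{equation}

\begin{lemma}\label{lem:data}
The population loss satisfies \eqref{eq:excite} with $\kappa=\lambda_{\min}(\mb R)$. If $N>16mT$, the empirical loss satisfies it with $\kappa=\lambda_{\min}(\mb R)/5$, with probability at least $1-e^{-(N-1)/32}$.
\end{lemma}

The proof is in Appendix~\ref{app:data}. From now on, we assume \eqref{eq:excite} and set
\[
\Lambda:=\max\Big\{1,\frac1{\kappa\eta}\Big\},\qquad \Theta:=\Lambda T(1+\log T).
\]
We bound the Markov parameters one entry at a time. Fix $a,b\in\{1,\dots,m\}$, and let
\[
\mu_k:=\mb e_a^\top\M_k\mb e_b,\qquad \mb c_i:=\W_1^i\W_2\mb e_b,\qquad \mb o_j:=(\W_3\W_1^j)^\top\mb e_a .
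\]
The vectors $\mb c_i$ and $\mb o_j$ come from the controllability and observability matrices, and they satisfy
\begin{equation}\label{eq:hankel}
\mb o_j^\top\mb c_i=\mu_{i+j}.
\end{equation}
Define $\mb c(z):=\sum_{i<T}\mb c_iz^i$ and $\mb o(z):=\sum_{j<T}\mb o_jz^j$. A superscript $(\ell)$ selects the coordinates of layer $\ell$. The next lemma contains everything that we use about stability.

\begin{lemma}\label{lem:product}
If $S(\bt)\le2/\eta$, then for every layer $\ell$ and all $|z|\le1$,
\[
\|\mb c^{(\ell)}(z)\|\le\sqrt\Theta,\qquad \|\mb o^{(\ell)}(z)\|\le\sqrt\Theta,\qquad
\|\mb c^{(\ell)}(z)\|\,\|\mb o^{(\ell)}(z)\|\le\sqrt\Theta+|z|^{T-1}\Theta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:S} and \eqref{eq:excite}, $\sum_{k<T}D_k|\dot\mu_k|^2\le\Lambda\|\U\|^2$. This extends to complex $\U$ by separating real and imaginary parts. Since $\sum_{k<T}D_k^{-1}\le T(1+\log T)$, the Cauchy--Schwarz inequality gives
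\begin{equation}\label{eq:l1}
\sum_{k<T}|\dot\mu_k|\le\sqrt\Theta\,\|\U\| .
\end{equation}
Take unit vectors $\bx,\bx'\in\mathbb C^d$, and put $f_i:=\bx^\top\mb c_i^{(\ell)}$ and $g_j:=\bx'^\top\mb o_j^{(\ell)}$. Apply \eqref{eq:l1} to three separate perturbations: $\W_3^{(\ell)}$ by $\mb e_a\bx^\top$, $\W_2^{(\ell)}$ by $\bx'\mb e_b^\top$, and $\W_1^{(\ell)}$ by $\bx'\bx^\top$. We obtain
\[
\sum_{i<T}|f_i|\le\sqrt\Theta,\qquad \sum_{j<T}|g_j|\le\sqrt\Theta,\qquad \sum_{k\le T-2}\Big|\sum_{i+j=k}f_ig_j\Big|\le\sqrt\Theta .
\]
In $\sum_{i,j<T}f_ig_jz^{i+j}$, the terms with $i+j\le T-2$ therefore contribute at most $\sqrt\Theta$, and the others at most $|z|^{T-1}\Theta$. Maximizing over $\bx$ and $\bx'$ proves all three claims.
\end{proof}

\section{Within the Stability Horizon}\label{sec:within}

We first treat a single layer, where the symmetry of \eqref{eq:hankel} in $i$ and $j$ gives an explicit bound.

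\begin{theorem}\label{thm:one}
Let $L=1$ and $S(\bt)\le2/\eta$. For every integer $n$ with $T\le n\le\frac32(T-1)$,
\[
\sum_{k=T}^{n}\|\M_k(\bt)\|_F^2\le 2m^2\Lambda^2(1+\log T)^2(4+\log\Theta)^2\;\Theta^{-\left(\frac32-\frac n{T-1}\right)} .
\]
\end{theorem}

\begin{proof}
Put $\gamma:=\frac12\log\Theta$ and $r:=e^{-\gamma/(T-1)}$, so that $r^{T-1}=\Theta^{-1/2}$. For $|z|=1$, equation \eqref{eq:hankel} gives
\[
F(z):=\mb o(z)^\top\mb c(rz)=\mb o(rz)^\top\mb c(z)=\sum_kw_k\mu_kz^k,
\qquad w_k:=\sum_{\substack{i+j=k\\0\le i,j<T}}r^i .
\]
Multiplying the two expressions for $F$ and applying Lemma~\ref{lem:product}, we find
\[
|F(z)|^2\le\big(\|\mb c(rz)\|\,\|\mb o(rz)\|\big)\big(\|\mb c(z)\|\,\|\mb o(z)\|\big)\le2\Theta^{3/2}.
\]
By Parseval's identity, $\sum_kw_k^2\mu_k^2\le2\Theta^{3/2}$. For $T\le k\le n$, the sum defining $w_k$ starts at $i=k-T+1$ and has more than $(T-1)/2$ terms. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,
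\[
w_k\ge r^{n-T+1}\int_0^{(T-1)/2}r^s\,ds\ge r^{n-T+1}\,\frac{T-1}{2+\gamma}.
\]
Consequently,
\[
\sum_{k=T}^n\mu_k^2\le2(2+\gamma)^2\Big(\frac{\Theta}{T-1}\Big)^2\Theta^{\frac n{T-1}-\frac32}.
\]
Use $\Theta/(T-1)\le2\Lambda(1+\log T)$ and sum over the $m^2$ entries.
\end{proof}

For fixed $m$, $\kappa$, $\eta$, and $\alpha\in(1,3/2)$, the bound at $n=\lfloor\alpha T\rfloor$ is $T^{-(3/2-\alpha)+o(1)}$. Up to that lag, every stable minimum is close to the least-squares filter $\bP^*$ continued by zeros.

In a deep network, Lemma~\ref{lem:product} controls each layer separately, whereas \eqref{eq:hankel} holds only after summing over the layers. The symmetry argument is no longer available, and the threshold changes.

\begin{theorem}\label{thm:deep}
Let $L\ge1$, $1<\alpha<\alpha_L$, and $\delta:=(\alpha_L-\alpha)/10$. There is a $T_0$, depending only on $\delta$, such that for $T\ge T_0$ and $S(\bt)\le2/\eta$,
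\[
\sum_{T\le k\le\alpha T}\|\M_k(\bt)\|_F^2\le3m^2L^2\Lambda^2(1+\log T)^6\,T^{-\delta^3/10}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:deep}. We follow one frequency of the impulse response and ask which layer carries it at each of $L+1$ well-separated times. Some layer must carry it twice. That layer can then be reached early from the input and can also reach the output early, which a localized form of Titchmarsh's theorem rules out.

\section{Beyond the Stability Horizon}\label{sec:beyond}

We now construct stable minima that fail. Let $\bt^\circ=(\W_1^\circ,\W_2^\circ,\W_3^\circ)$ be a single-layer network of any order $d^\circ$ with $\bP(\bt^\circ)=\bP^*$. Choose $\bar\kappa$ and $\Gamma$ such that
\begin{equation}\label{eq:ref}
\bS\preceq\bar\kappa\I,\qquad \sum_{i<T}\Big(\smax\big((\W_1^\circ)^i\W_2^\circ\big)+\smax\big(\W_3^\circ(\W_1^\circ)^i\big)\Big)\le\Gamma .
\end{equation}

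\begin{theorem}\label{thm:echo}
Let $L\ge1$, $d\ge d^\circ+2T$, and $0<\tau\le1$. For every integer $n$ with $\alpha_LT-1\le n\le2T-2$, there is a $\bt\in\Omega$ such that
\[
\M_n(\bt)=\M_n(\bt^\circ)+\tau\mb e_1\mb e_1^\top,\qquad \M_k(\bt)=\M_k(\bt^\circ)\quad\text{for all }k\ne n,
\]
and
\[
\sqrt{S(\bt)}\le\sqrt{S(\bt^\circ)}+4(3+2\Gamma)\sqrt{2L\bar\kappa\tau}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:echo}, uses the chain described in the introduction. The added recurrent weights lie in $\{0,1,2\}$ and form a nilpotent matrix, so the error leaves the spectral radius unchanged.

The exponent in Theorem~\ref{thm:one} tends to zero linearly as $\alpha$ approaches $3/2$. The next result shows that this is unavoidable.

\begin{proposition}\label{prop:rate}
Let $L=1$, $1<\alpha<3/2$, and $\nu>4(3/2-\alpha)$. There is a constant $C=C(\alpha,\nu)$ with the following property. If $T\ge C$, $d\ge d^\circ+3T$, and $0<\tau\le1$, then there are $\bt\in\Omega$ and $k\le\alpha T$ such that
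\[
\|\M_k(\bt)-\M_k(\bt^\circ)\|_F^2\ge\tau^2T^{-\nu},\qquad
\sqrt{S(\bt)}\le\sqrt{S(\bt^\circ)}+C(1+\Gamma)\sqrt{\bar\kappa\tau}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:rate}. The added impulse response is a truncated square-root series, chosen so that its square nearly cancels at low degrees.

We now state the threshold in terms of prediction error. Assume that $\rho(\mb A)<1$, $\bar{\mb x}_0=\mb 0$, and $\mb P_0$ is the stabilizing solution of the filtering Riccati equation. The Bayes-optimal predictor is then the time-invariant Kalman predictor $(\mb A-\mb G\mb C,\mb G,\mb C)$, where $\mb G$ is the Kalman gain and $\rho(\mb A-\mb G\mb C)<1$ \citep{anderson}. Let $\bt^\circ$ be this network in any fixed basis. Define the excess error
\[
\mathcal E_n(\bt):=\mathbb E\|\mb y_{n+1}-\hat{\mb y}_{n+1}(\bt)\|^2-\mathbb E\|\mb y_{n+1}-\hat{\mb y}_{n+1}(\bt^\circ)\|^2
\]
and its worst case over the stable minima of the population loss,
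\[
\mathcal W_T(\alpha):=\sup\big\{\mathcal E_{\lfloor\alpha T\rfloor}(\bt):\bt\in\Omega,\ S(\bt)\le2/\eta\big\}.
\]

\begin{theorem}\label{thm:main}
In this setting, $S^\circ:=\sup_TS(\bt^\circ)$ is finite. Fix $L\ge1$, $\alpha>1$, and any $\eta>0$ with $\eta S^\circ<2$. Let $T\to\infty$ with arbitrary widths $d\ge(m+3)T$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_L$, then $\mathcal W_T(\alpha)=O(T^{-c})$ for some $c>0$.
\item[(ii)] If $\alpha\ge\alpha_L$, then $\liminf_T\mathcal W_T(\alpha)>0$.
\item[(iii)] If $L=1$ and $\alpha<3/2$, then
$T^{-4(3/2-\alpha)-o(1)}\le\mathcal W_T(\alpha)\le T^{-(3/2-\alpha)+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition on $\eta$ says that the Kalman predictor itself is stable with a margin. The upper bounds hold at every stable minimum for all $\eta>0$ and $d\ge mT$.

\section{Discussion}\label{sec:discussion}

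\paragraph{Learning Rate and Length Generalization.}
The bound in Theorem~\ref{thm:one} is non-increasing in $\eta$, so a larger learning rate can only strengthen it. In the range covered by Theorem~\ref{thm:main}, the learning rate does not move the threshold. This is compatible with the experiments of \citet{kamber}, which compare minima on sequences of length $10^4$ after training with $T\le16$. Such lengths lie far beyond the stability horizon. Moreover, our bounds are informative only for large $T$.

\paragraph{Where the Extra Half Comes From.}
The guarantee depends on the curvature in the recurrent weights. If $\W_1$ is excluded from the Hessian, the last estimate in Appendix~\ref{app:echo} is not needed, and the error can be placed at lag $T$. The loss of range with depth is caused by passing a signal between layers. If the messages in \eqref{eq:rnn} are removed, the layers become parallel heads and \eqref{eq:hankel} holds in each head. Theorem~\ref{thm:one} then holds with an extra factor $L^2$, so a fixed number of heads keeps the threshold $3/2$.

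\paragraph{Scope.}
The threshold concerns the worst stable minimum. A particular initialization may lead GD to a minimum that extrapolates much further. Theorem~\ref{thm:deep} uses no property of the off-diagonal blocks of $\W_1$, but its proof does use the skip connections and the staggered timing. We have not determined the threshold for stacks without these features.

\section{Conclusion}\label{sec:conclusion}

Linear stability alone forces a linear RNN to predict accurately at positions on which it was never trained. The guaranteed range is asymptotically $3T/2$ for one layer and $\frac{L+2}{L+1}T$ for the $L$-layer model, and it cannot be extended. For one layer, we located the decay exponent below the threshold between $3/2-\alpha$ and $4(3/2-\alpha)$. Its exact value remains open.

\begin{thebibliography}{99}\small
\bibitem[Ahn et~al.(2022)]{ahn} K. Ahn, J. Zhang, and S. Sra. Understanding the unstable convergence of gradient descent. \emph{ICML}, 2022.
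\bibitem[Anderson and Moore(1979)]{anderson} B. D. O. Anderson and J. B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem[Cohen et~al.(2021)]{cohen} J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem[Cohen-Karlik et~al.(2022)]{ck22} E. Cohen-Karlik, A. Ben David, N. Cohen, and A. Globerson. On the implicit bias of gradient descent for temporal extrapolation. \emph{AISTATS}, 2022.
\bibitem[Cohen-Karlik et~al.(2023)]{ck23} E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. \emph{ICLR}, 2023.
\bibitem[Davidson and Szarek(2001)]{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
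\bibitem[Dinh et~al.(2017)]{dinh} L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. \emph{ICML}, 2017.
\bibitem[Emami et~al.(2021)]{emami} M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan, and A. K. Fletcher. Implicit bias of linear RNNs. \emph{ICML}, 2021.
\bibitem[Fang et~al.(2026)]{fang} Y. Fang, V. D. Calhoun, and Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.
\bibitem[Grafakos(2014)]{grafakos} L. Grafakos. \emph{Classical Fourier Analysis}, 3rd ed. Springer, 2014.
\bibitem[Graves(2013)]{graves} A. Graves. Generating sequences with recurrent neural networks. arXiv:1308.0850, 2013.
\bibitem[H\"ormander(1983)]{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem[Kamber and Parhi(2026)]{kamber} A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.
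\bibitem[Liang et~al.(2025)]{liang} T. Liang, D. Qiao, Y.-X. Wang, and R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. \emph{NeurIPS}, 2025.
\bibitem[Marsden et~al.(2024)]{marsden} A. Marsden, E. Dogariu, N. Agarwal, X. Chen, D. Suo, and E. Hazan. Provable length generalization in sequence prediction via spectral filtering. arXiv:2411.01035, 2024.
\bibitem[Mikusi\'nski(1959)]{mikusinski} J. Mikusi\'nski. \emph{Operational Calculus}. Pergamon, 1959.
\bibitem[Mulayoff and Michaeli(2020)]{mm} R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. \emph{ICML}, 2020.
\bibitem[Mulayoff et~al.(2021)]{mms} R. Mulayoff, T. Michaeli, and D. Soudry. The implicit bias of minima stability: A view from function space. \emph{NeurIPS}, 2021.
\bibitem[Qiao et~al.(2024)]{qiao} D. Qiao, K. Zhang, E. Singh, D. Soudry, and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. \emph{NeurIPS}, 2024.
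\bibitem[Rota(1960)]{rota} G.-C. Rota. On models for linear operators. \emph{Comm. Pure Appl. Math.}, 13:469--472, 1960.
\bibitem[Ruiz and Gu(2025)]{ruiz} R. Buitrago Ruiz and A. Gu. Understanding and improving length generalization in recurrent models. arXiv:2507.02782, 2025.
\bibitem[Titchmarsh(1926)]{titchmarsh} E. C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc. (2)}, 25:283--302, 1926.
\bibitem[Turek et~al.(2020)]{turek} J. S. Turek, S. Jain, V. A. Vo, M. Capot\u{a}, A. G. Huth, and T. L. Willke. Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. \emph{ICML}, 2020.
\bibitem[Wu et~al.(2018)]{wu} L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. \emph{NeurIPS}, 2018.
\bibitem[Zucchet and Orvieto(2024)]{zucchet} N. Zucchet and A. Orvieto. Recurrent neural networks: Vanishing and exploding gradients are not the end of the story. \emph{NeurIPS}, 2024.
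\end{thebibliography}

\appendix

\section{Technical Preliminaries}

\subsection{Proof of Lemma~\ref{lem:data}}\label{app:data}

Suppose that the second-moment matrix of $(\mb y_0,\dots,\mb y_{T-1})$ is at least $\kappa\I$. Then that of $\mb z_k$ is at least $\kappa$ times the projection onto the first $k+1$ blocks, and averaging over $k$ gives \eqref{eq:excite}. The independent measurement noise makes the covariance $\mb F$ of $(\mb y_0,\dots,\mb y_{T-1})$ at least $\lambda_{\min}(\mb R)\I$. This proves the first claim.

The empirical second-moment matrix dominates the centered one. The latter has the law of $N^{-1}\mb F^{1/2}\mb X^\top\mb X\mb F^{1/2}$, where $\mb X$ is an $(N-1)\times mT$ standard Gaussian matrix. By \citet[Theorem~II.13]{davidson}, $\sigma_{\min}(\mb X)\ge\sqrt{N-1}-\sqrt{mT}-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt{N-1}/4$ and use $(N-1)/(4N)\ge1/5$. \qed

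\subsection{A Localized Titchmarsh Theorem}

We use the following case of Hirschman's lemma \citep[Lemma~1.3.8]{grafakos}. Let $F$ be analytic in a neighborhood of the strip $0\le\operatorname{Re}\zeta\le1$, with $|F|\le1$ on the strip. For $0<\sigma<1$,
\begin{equation}\label{eq:hirsch}
\log|F(\sigma+\ii y)|\le\int_\R\Pi(x-y)\log|F(1+\ii x)|\,dx,
\qquad \Pi(x):=\frac{\sin\pi\sigma}{2(\cosh\pi x+\cos\pi\sigma)},
\end{equation}
and $\int\Pi=\sigma$. The same inequality holds for the norm of a vector-valued function: apply it to a unit linear functional that attains the norm at $\sigma+\ii y$.

Fix $0<\delta\le1/20$, and define
\[
\lambda:=\tfrac12\log T,\qquad \sigma:=\frac{\delta^2}{10},\qquad K:=\lceil\sigma\lambda\rceil,\qquad h:=\Big\lfloor\frac{\delta T}{K+2}\Big\rfloor .
\]
As $T\to\infty$, we have $h\delta\lambda/T\to10>\pi e$. Hence there is a $T_0(\delta)$ such that, for $T\ge T_0$,
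\begin{equation}\label{eq:T0}
\frac{\pi T}{h\delta\lambda}\le\frac1e,\qquad h\ge\frac T{\log T},\qquad \delta T\ge1 .
\end{equation}
Put $b(z):=(1+z+\dots+z^{h-1})/h$ and $\varphi(z)=\sum_i\varphi_iz^i:=h\,b(z)^{K+2}$. The degree of $\varphi$ is at most $\delta T-1$. For a vector polynomial $\mb f(z)=\sum_i\mb f_iz^i$, an integer $s\ge0$, and $\omega\in\R$, define
\[
\mb f[s,\omega]:=\sum_i\varphi_{i-s}\,\mb f_i\,e^{\ii i\omega}.
\]
This measures the part of $\mb f$ near time $s$ and frequency $\omega$.

\begin{lemma}\label{lem:local}
Let $T\ge T_0$. Let $\mb f$ and $\mb g$ be vector polynomials of norm at most $1$ on the closed unit disk, with $\|\mb f(z)\|\,\|\mb g(z)\|\le3e^{-\lambda}$ for $|z|=e^{-\lambda/T}$. For all integers $s,t\ge0$ and all $\omega$, we have $\|\mb f[s,\omega]\|\le1$ and $\|\mb g[t,\omega]\|\le1$. If $s+t\le(1-8\delta)T$, then
\[
\|\mb f[s,\omega]\|\,\|\mb g[t,\omega]\|\le3T^{-\delta^3/10}.
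\]
\end{lemma}

\begin{proof}
For $0<r\le1$ and $w:=(re^{\ii\vartheta})^{-1}$, comparison of Fourier coefficients gives
\begin{equation}\label{eq:cauchy}
\mb f[s,\omega]=\int_{-\pi}^\pi\mb f(re^{\ii(\omega+\vartheta)})\,w^s\varphi(w)\,\frac{d\vartheta}{2\pi}.
\end{equation}
Moreover, $|b(w)|\le r^{-h}$ and $\int h|b(w)|^2\frac{d\vartheta}{2\pi}\le r^{-2h}$. Taking $r=1$ proves the first claim.

Now take $r:=e^{-\sigma\lambda/T}$. For $\delta\lambda/T\le|\vartheta|\le\pi$, we have $|w-1|\ge|e^{\ii\vartheta}-1|\ge2|\vartheta|/\pi$. By \eqref{eq:T0},
\[
|b(w)|=\frac{|w^h-1|}{h|w-1|}\le\frac{\pi r^{-h}}{h|\vartheta|}\le\frac{r^{-h}}e .
\]
Let $a_f\le1$ be the maximum of $\|\mb f(re^{\ii(\omega+\vartheta)})\|$ over $|\vartheta|\le\delta\lambda/T$, and define $a_g$ in the same way. In \eqref{eq:cauchy}, bound $K$ factors of $b$ pointwise and integrate the other two. This gives
\[
\|\mb f[s,\omega]\|\le r^{-s-\delta T}\max\{a_f,e^{-K}\},
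\]
and likewise for $\mb g$. Therefore,
\begin{equation}\label{eq:packets}
\|\mb f[s,\omega]\|\,\|\mb g[t,\omega]\|\le e^{(1-6\delta)\sigma\lambda}\max\{a_fa_g,e^{-\sigma\lambda}\}.
\end{equation}

The two maxima $a_f$ and $a_g$ may be attained at different points. To bound their product, apply \eqref{eq:hirsch} to $\zeta\mapsto\mb f(e^{\ii\omega-\lambda\zeta/T})$. Since $\cos\pi\sigma\ge0$, we have $|\Pi'|\le\pi\Pi$, so $\Pi(x-y)\ge e^{-\pi\delta}\Pi(x)$ for $|y|\le\delta$. The logarithms are nonpositive, and hence
\[
\log a_f\le e^{-\pi\delta}\int_\R\Pi(x)\log\|\mb f(e^{\ii\omega-\lambda(1+\ii x)/T})\|\,dx .
\]
Adding the same inequality for $\mb g$ and using the hypothesis gives
\[
\log(a_fa_g)\le e^{-\pi\delta}\sigma(\log3-\lambda)\le\log3-(1-4\delta)\sigma\lambda .
\]
Thus the right-hand side of \eqref{eq:packets} is at most $3e^{-2\delta\sigma\lambda}=3T^{-\delta^3/10}$.
\end{proof}

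\subsection{Adding a Network in Parallel}

Let $\bt'$ be an $L$-layer network with scalar input and output. Write $\beta(\bt'):=\max_{\|\U\|=1}\|\dot\bP(\bt')\|_F$ for the norm of its Jacobian.

\begin{lemma}\label{lem:sum}
Suppose that $\bP(\bt')=\mb 0$, that $\bt'$ has width at most $d-d^\circ$, and that its matrices $\mb B^{(\ell)}$ and $\mb V^{(\ell)}$ have spectral norm at most $1$. Under \eqref{eq:ref}, for every $0<\tau\le1$ there is a $\bt\in\Omega$ with $\M_k(\bt)=\M_k(\bt^\circ)+\tau\M_k(\bt')\mb e_1\mb e_1^\top$ for all $k$, and
\[
\sqrt{S(\bt)}\le\sqrt{S(\bt^\circ)}+(3+2\Gamma)\,\beta(\bt')\sqrt{2\bar\kappa\tau}.
\]
\end{lemma}

\begin{proof}
Place $\bt^\circ$ in the first layer and $\bt'$ on disjoint units. Connect $\bt'$ to the first input and output coordinates, and multiply its input and output weights by $\sqrt\tau$. Set all other weights to zero. The resulting $\bt$ has the stated Markov parameters, so $\bt\in\Omega$.

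As formal power series in $z$, we can split the two networks' contributions as
\[
(\I-z\W_1)^{-1}\W_2=\mathcal C^\circ+\sqrt\tau\,\mathcal C',\qquad \W_3(\I-z\W_1)^{-1}=\mathcal O^\circ+\sqrt\tau\,\mathcal O' .
\]
For a unit direction $\U$, the series $\sum_k\dot\M_kz^k$ equals
\begin{multline*}
\big(\dot\W_3\mathcal C^\circ+\mathcal O^\circ\dot\W_2+z\,\mathcal O^\circ\dot\W_1\mathcal C^\circ\big)\\
+\sqrt\tau\big(\dot\W_3\mathcal C'+\mathcal O'\dot\W_2+z\,\mathcal O^\circ\dot\W_1\mathcal C'+z\,\mathcal O'\dot\W_1\mathcal C^\circ\big)+\tau z\,\mathcal O'\dot\W_1\mathcal C' .
\end{multline*}
The subdiagonal blocks of $\dot\W_1$ have the form $\dot{\mb B}\mb V+\mb B\dot{\mb V}$, so $\|\dot\W_1\|_F\le\sqrt2$.

Let $\|\cdot\|_T$ be the Frobenius norm of the first $T$ coefficients of a series, and abbreviate $\beta:=\beta(\bt')$. Perturbing the output or input weights of $\bt'$, one row or column at a time, shows that $\|\mb E\mathcal C'\|_T\le\beta\|\mb E\|_F$ and $\|\mathcal O'\mb E\|_T\le\beta\|\mb E\|_F$ for constant matrices $\mb E$. Expanding $\mathcal O^\circ$ and $\mathcal C^\circ$ and using \eqref{eq:ref}, the second bracket has norm at most $2\beta+\sqrt2\,\Gamma\beta$. The last term is $\tau$ times a derivative of $\bt'$ in a direction of norm at most $1$, so its norm is at most $\tau\beta$. The first bracket is a derivative of $\bt^\circ$ in a direction of norm at most $1$.

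The claim now follows from the triangle inequality for the norm $\mb E\mapsto\sqrt{2\tr(\mb E\bS\mb E^\top)}$, which is at most $\sqrt{2\bar\kappa}\,\|\mb E\|_F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Note that $\delta<1/20$, and take $T_0$ as in \eqref{eq:T0}. Fix an entry $(a,b)$, and put $\mb f_\ell:=\mb c^{(\ell)}/\sqrt\Theta$ and $\mb g_\ell:=\mb o^{(\ell)}/\sqrt\Theta$. By Lemma~\ref{lem:product}, these polynomials have norm at most $1$ on the unit disk. On $|z|=e^{-\lambda/T}$, the product of their norms is at most $\Theta^{-1/2}+e^{-\lambda}e^{\lambda/T}\le3e^{-\lambda}$. Hence Lemma~\ref{lem:local} applies to every layer.

Let $I$ be the set of integers in $[(1-2\delta)T,\alpha T]$, and fix $n\in I$ and $\omega\in\R$. Define
\[
\Delta:=\lceil(\alpha-1+8\delta)T\rceil,\qquad s_p:=(p+1)\Delta,\qquad t_p:=n-s_p\qquad(0\le p\le L).
\]
Since $\alpha-1+8\delta=\frac1{L+1}-2\delta$ and $\delta T\ge1$, we have
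\[
s_L\le T-2(L+1)\delta T+L+1\le(1-2\delta)T,\qquad n-\Delta\le(1-8\delta)T .
\]
Thus all $s_p$ and $t_p$ lie in $[0,(1-\delta)T]$, and the windows starting there are contained in $\{0,\dots,T-1\}$. Write $\varphi(z)^2=\sum_i\psi_iz^i$. By \eqref{eq:hankel},
\begin{equation}\label{eq:Fn}
\sum_{\ell=1}^L\mb g_\ell[t_p,\omega]^\top\mb f_\ell[s_p,\omega]=\frac1\Theta\sum_k\psi_{k-n}\,\mu_k\,e^{\ii k\omega}=:F_n(\omega).
\end{equation}
The right-hand side does not depend on $p$.

For each $p$, some layer $\ell_p$ contributes a term of modulus at least $|F_n(\omega)|/L$ to \eqref{eq:Fn}. Both factors of that term have norm at most $1$, so each has norm at least $|F_n(\omega)|/L$. There are $L+1$ values of $p$, and therefore $\ell_p=\ell_q=\ell$ for some $p<q$. Since $s_p+t_q\le n-\Delta\le(1-8\delta)T$, Lemma~\ref{lem:local} gives
\[
|F_n(\omega)|^2\le L^2\|\mb f_\ell[s_p,\omega]\|\,\|\mb g_\ell[t_q,\omega]\|\le3L^2T^{-\delta^3/10}.
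\]

The coefficients $\psi_i$ sum to $h^2$ and are supported in $[0,2\delta T)$, so $\sum_i\psi_i^2\ge h^4/T$. If $T\le k\le\alpha T$ and $\psi_i\ne0$, then $k-i\in I$. Using Parseval's identity and $|I|\le T$, we obtain
\[
\frac{h^4}T\sum_{T\le k\le\alpha T}\mu_k^2\le\sum_{n\in I}\sum_k\psi_{k-n}^2\mu_k^2\le3L^2\Theta^2\,T^{1-\delta^3/10}.
\]
Substitute $h\ge T/\log T$ and $\Theta=\Lambda T(1+\log T)$, and sum over the $m^2$ entries. \qed

\section{Proof of Theorem~\ref{thm:echo}}\label{app:echo}

We have $n\ge T$ because $\alpha_LT-1>T-1$. By Lemma~\ref{lem:sum}, it suffices to build a suitable scalar network $\bt'$ with impulse response $z^n$ and $\beta(\bt')\le4\sqrt L$.

Take units $0,\dots,n$ with gains
\[
g_i:=\begin{cases}2^{-(n-T+1-i)},& i\le n-T\quad(\text{early units}),\\ 1,& n-T<i<T\quad(\text{middle units}),\\ 2^{\,i-T+1},& i\ge T\quad(\text{late units}).\end{cases}
\]
The input enters unit $0$ with weight $g_0$. Unit $i$ feeds unit $i+1$ with weight $g_{i+1}/g_i\in\{1,2\}$. The output reads unit $n$ with weight $1/g_n$. The impulse response is $z^n$, and
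\[
\mb c_i=g_i\mb e_i,\qquad \mb o_j=g_{n-j}^{-1}\mb e_{n-j}\qquad(0\le i,j\le n).
\]

There are $2T-n-1$ middle units, and the assumption on $n$ implies $2T-n-1\le L(n-T+2)$. Split them into at most $L$ consecutive groups of size at most $n-T+2$, and place these groups in consecutive layers. The early units join the first group, and the late units join the last. Each link between layers has weight $1$, and we realize it with matrices $\mb B$ and $\mb V$ that each have one nonzero entry, equal to $1$.

Let $\|\U\|=1$. For $i,j<T$, we have $g_i\le1$ and $g_{n-j}^{-1}\le1$. The perturbations of the output and input weights therefore each contribute at most $1$ to $\|\dot\bP\|_F$.

It remains to bound the contribution of $\dot\W_1$. Its entry $(i',i)$ affects only the lag $k=i+(n-i')+1$, with coefficient $g_i/g_{i'}$. Fix $k<T$. Then $i'-i=n+1-k\ge n-T+2$, so $i$ is not late, $i'$ is not early, and $g_i\le1\le g_{i'}$. We sum the squared coefficients over the entries that can be nonzero.
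\begin{itemize}
\item The pairs with $i$ early contribute at most $\sum_{p\ge1}4^{-p}=1/3$. So do the pairs with $i'$ late.
\item Two middle units at this distance lie in different layers. The corresponding entry of $\dot{\mb B}\mb V+\mb B\dot{\mb V}$ vanishes unless $i$ sends a message or $i'$ receives one. There are at most $2(L-1)$ such pairs, and each contributes $1$.
\end{itemize}
The total is at most $2L$. Different lags use disjoint entries, so the Cauchy--Schwarz inequality bounds the contribution of $\dot\W_1$ by $\sqrt{2L}\,\|\dot\W_1\|_F\le2\sqrt L$. Hence $\beta(\bt')\le2+2\sqrt L\le4\sqrt L$. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Choose integers $1\le q<J$ such that, with $K:=2J-1$,
\begin{equation}\label{eq:choice}
\frac{2q-1}{2K}>\frac32-\alpha,\qquad \frac{2q}J<\nu .
\end{equation}
This is possible by taking $q/J$ slightly above $2(3/2-\alpha)$ and $J$ large. Implied constants below depend only on $J$. Put $h:=\lceil T/K\rceil$, $T':=Kh$, $\epsilon:=h^{-1/2}$, and $x:=\epsilon^{2/J}$. Define
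\[
p(w):=\sum_{i=0}^{J-1}\binom{1/2}ix^iw^{J-i},\qquad \sum_k\mu_kz^k:=z^{T'-1}p(z^h).
\]
Then $\mu_k=0$ for $k<T$ and for $k\ge2T'$. At $k=T'-1+(J-q)h$, we have
\[
\frac kT\to\frac32-\frac{2q-1}{2K}\quad(T\to\infty),\qquad \mu_k^2=\binom{1/2}q^2h^{-2q/J}.
\]
By \eqref{eq:choice}, $k\le\alpha T$ and $\mu_k^2\ge T^{-\nu}$ for large $T$. By Lemma~\ref{lem:sum}, it suffices to realize $(\mu_k)$ with order $2T'\le3T$ and $\beta=O(1)$.

\paragraph{Cancellation.}
Let $\mb N:=p(\mb L_K)$, so that $\mb N^K=\mb 0$. We claim that
\begin{equation}\label{eq:powers}
\smax(\mb N^j)=O(\epsilon^{j-1})\qquad(1\le j<K).
\end{equation}
The coefficient of $w^{jJ-i}$ in $p^j$ is a constant times $x^i$, and only degrees at most $2J-2$ affect $\mb N^j$. The case $j=1$ is immediate. For $j=2$, only $i\ge2$ matters. The coefficients with $2\le i<J$ vanish because $(\sqrt{1+u})^2=1+u$, and the rest are $O(x^J)=O(\epsilon^2)$. For $j\ge3$, only $i\ge(j-2)J$ matters, and then $x^i\le\epsilon^{2(j-2)}\le\epsilon^{j-1}$. This proves \eqref{eq:powers}.

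\paragraph{Choice of Basis.}
Following the similarity construction of \citet{rota}, define
\[
\mb P:=\sum_{j=0}^{K-1}\epsilon^{2-2j}\,\mb N^j(\mb N^j)^\top .
\]
Then $\mb P\succeq\epsilon^2\I$, $\smax(\mb P)=O(1)$, and $\mb N\mb P\mb N^\top\preceq\epsilon^2\mb P$. Since $\mb L_K$ is a contraction that commutes with $\mb N$, we also have $\mb L_K\mb P\mb L_K^\top\preceq\mb P$. Hence
\begin{equation}\label{eq:contract}
\smax\big(\mb P^{-1/2}\mb N\mb L_K^a\mb P^{1/2}\big)\le\epsilon\qquad(a\ge0).
\end{equation}

Realize $(\mu_k)$ by the shift register with recurrent matrix $\mb L_{2T'}$, input into the first coordinate, and output row $(\mu_0,\dots,\mu_{2T'-1})$. Change the state basis by $\operatorname{diag}(\mb P^{1/2}\otimes\I_h,\ t\,\I_{T'})$ with $t>0$. Let $\mb J$ be the $T'\times T'$ reversal matrix, so that $(\mu_{i+j})_{i,j<T'}=(\mb N\otimes\I_h)\mb J$. In the new basis,
\[
[\mb c_0\ \cdots\ \mb c_{T'-1}]=\begin{bmatrix}\mb P^{1/2}\otimes\I_h\\ \mb 0\end{bmatrix},\qquad
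[\mb o_0\ \cdots\ \mb o_{T'-1}]\xrightarrow[t\to\infty]{}\begin{bmatrix}(\mb P^{-1/2}\mb N\otimes\I_h)\mb J\\ \mb 0\end{bmatrix}.
\]
The Jacobian is a continuous function of these two matrices. It therefore suffices to bound it at the limit and then take $t$ large.

\paragraph{The Jacobian.}
The output and input parts of the Jacobian are bounded by the spectral norms of the two matrices. The first is $O(1)$. The second is at most $1$, by \eqref{eq:contract} and $\mb P\succeq\epsilon^2\I$.

By duality, the recurrent part is bounded by the maximum of $\|\sum_{i,j<T'}v_{i+j}\mb o_j\mb c_i^\top\|_F$ over unit sequences $v$ supported in $\{0,\dots,T'-1\}$. With $\mb H_v:=(v_{i+j})_{i,j<T'}$, this norm equals
\[
\big\|(\mb P^{-1/2}\mb N\otimes\I_h)\,\mb J\mb H_v\,(\mb P^{1/2}\otimes\I_h)\big\|_F .
\]
The matrix $\mb J\mb H_v$ is lower triangular and Toeplitz, so it equals $\sum_{a<K}\mb L_K^a\otimes\mb F_a$ for some $h\times h$ blocks $\mb F_a$. Each row of $\mb F_a$ has norm at most $1$, so $\|\mb F_a\|_F\le\sqrt h$. By \eqref{eq:contract}, the displayed norm is at most $K\cdot\sqrt K\epsilon\cdot\sqrt h=K^{3/2}$. Hence $\beta=O(1)$. \qed

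\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The vector $(\mb y_0,\dots,\mb y_n)$ is the image of $(\mb x_0,\mb w_0,\dots,\mb w_{n-1},\mb v_0,\dots,\mb v_n)$ under a linear map of norm at most $1+\sum_{k\ge0}\smax(\mb C\mb A^k)<\infty$. Its covariance therefore lies between $\kappa\I$ and $\bar\kappa\I$, where $\kappa=\lambda_{\min}(\mb R)$ and $\bar\kappa$ does not depend on $n$. In particular, $\bS\preceq\bar\kappa\I$ for every $T$.

The Kalman predictor is the conditional mean, so $\mathcal E_n(\bt)=\mathbb E\|\hat{\mb y}_{n+1}(\bt)-\hat{\mb y}_{n+1}(\bt^\circ)\|^2$. Thus
\begin{equation}\label{eq:risk}
\kappa\sum_{k\le n}\|\M_k(\bt)-\M_k(\bt^\circ)\|_F^2\le\mathcal E_n(\bt)\le\bar\kappa\sum_{k\le n}\|\M_k(\bt)-\M_k(\bt^\circ)\|_F^2 .
\end{equation}
It follows that $\bP^*=\bP(\bt^\circ)$. Since $\rho(\W_1^\circ)<1$, condition \eqref{eq:ref} holds with a $\Gamma$ independent of $T$. For unit directions, $\|\dot\bP(\bt^\circ)\|_F\le\Gamma+\Gamma^2$, and hence $S^\circ\le2\bar\kappa(\Gamma+\Gamma^2)^2<\infty$.

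For $\bt\in\Omega$, the terms with $k<T$ in \eqref{eq:risk} vanish, and $\sum_{k\ge T}\|\M_k(\bt^\circ)\|_F^2$ decays exponentially in $T$. Theorem~\ref{thm:deep} now gives (i), and Theorem~\ref{thm:one} gives the upper bound in (iii).

Since $S^\circ<2/\eta$, we can choose $\tau>0$, independently of $T$, so that the minima in Theorem~\ref{thm:echo} are stable. With $n=\lfloor\alpha_LT\rfloor$, inequality \eqref{eq:risk} gives $\mathcal W_T(\alpha)\ge\kappa\tau^2$ for $\alpha\ge\alpha_L$ and large $T$. This proves (ii).

In the same way, for each $\nu>4(3/2-\alpha)$, Proposition~\ref{prop:rate} gives a $\tau>0$ with $\mathcal W_T(\alpha)\ge\kappa\tau^2T^{-\nu}$ for large $T$. This proves the lower bound in (iii). \qed

\end{document}
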